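# Regularized linear autoencoders recover the principal components, quickly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-uniform $\ell_2$ regularization, the minima of a linear autoencoder are the ordered principal directions. Bao, Lucas, Sachdeva and Grosse proved this and showed that the minima are ill-conditioned, but gave no upper bound on the training time. We prove an explicit global convergence rate for gradient flow and proximal gradient descent on their objective, from small Gaussian initialization. On slowly decaying spectra, the rate beats the Hessian condition number by a factor of the latent dimension $k$. There, $O(k\frac{s_1}{s_k}\log\frac m\delta)$ steps give accuracy $\delta$, where $s_i$ are the covariance eigenvalues and $m$ is the input dimension. As $\delta\to0$, this order is optimal over all penalties and initialization scales, whereas any fixed scale needs $\Omega(k^2\frac{s_1}{s_k}\log\frac1\delta)$ steps.

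## 1 Introduction

A network can fit its data long before its hidden units settle on a meaningful representation. The linear autoencoder (LAE) is a convenient model of this effect. Its reconstruction loss determines the principal subspace but leaves the basis free [1].

Bao et al. [2] removed this freedom by giving each hidden unit its own weight decay. Their main theorem states that all local minima of the resulting objective are global and consist of the ordered principal directions. An optimizer that escapes saddle points therefore finds these directions eventually. They also showed that the curvature along latent rotations is small, which explains the slow alignment in their experiments.

We determine how long training takes, and find that poor conditioning need not govern the answer. While the weights are small, neighbouring units align at a rate set by the *smaller* of two gaps, one between penalties and one between eigenvalues. Once the weights are large, the rate is a *product* of two gaps. From a sufficiently small initialization, alignment finishes in the first regime. The difficulty is to show that it survives the $k$ nonlinear transitions that follow, since losing a constant factor at each transition would cancel the gain.

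The paper makes three contributions. 1) We prove a global, non-asymptotic rate for untied LAEs, at a learning rate independent of the gaps and the dimensions (Section 4). 2) We sharpen the conditioning bound of [2] and show that it governs almost every run at a fixed initialization scale (Section 5.1). 3) We prove a lower bound that holds uniformly over scales and matches our rate on slowly decaying spectra (Section 5.2).

## 2 Preliminaries

Let $X\in\mathbb R^{m\times n}$ be centered data and let $k<m$. The covariance $\Sigma=\frac1nXX^\top$ has orthonormal eigenvectors $u_i$ and eigenvalues
$$s_1>\dots>s_k>s_{k+1}\ge\dots\ge s_m\ge0 .$$
Let $\Lambda=\operatorname{diag}(\lambda_i)$ with $0<\lambda_1<\dots<\lambda_k<s_k$. For an encoder $W_1\in\mathbb R^{k\times m}$ and a decoder $W_2\in\mathbb R^{m\times k}$, the objective is
$$\mathcal L_\Lambda=\mathcal L+\|\Lambda^{1/2}W_1\|_F^2+\|W_2\Lambda^{1/2}\|_F^2,\qquad \mathcal L=\tfrac1n\|X-W_2W_1X\|_F^2 .$$
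Put $g_i=s_i-\lambda_i$ and $\nu_i=g_i/s_i$. Both sequences decrease. By [2, Theorem 3], the global minima are
$$W_2=W_1^\top=\big[\pm\sqrt{\nu_1}\,u_1,\dots,\pm\sqrt{\nu_k}\,u_k\big].\tag{1}$$
Appendix A.1 recalls the proof. We write $\operatorname{dist}_t$ for the Frobenius distance from the $t$-th iterate to this set, and $\|\cdot\|$ for the operator norm.

**Training.** Each step descends the reconstruction loss and then applies weight decay:
$$W_1\leftarrow D\big(W_1-\tfrac\eta2\nabla_{W_1}\mathcal L\big),\qquad W_2\leftarrow\big(W_2-\tfrac\eta2\nabla_{W_2}\mathcal L\big)D.\tag{2}$$
Here $D=\operatorname{diag}(d_i)=(I+\eta\Lambda)^{-1}$, and we assume $0<\eta\le1/(4s_1)$ throughout. This is proximal gradient descent. Equivalently, it is gradient descent on $\frac12\mathcal L_\Lambda$ with learning rate $\eta d_i\in[0.8\eta,\eta]$ for unit $i$. As $\eta\to0$ it becomes the gradient flow of $\frac12\mathcal L_\Lambda$.

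**Relative gap.** Our rate depends on
$$\gamma=\min\Big\{1,\ \min_{i\le k}\frac{s_i-s_{i+1}}{g_i},\ \min_{i<k}\frac{\lambda_{i+1}-\lambda_i}{g_i}\Big\}.$$

## 3 Related work

Kunin et al. [3] showed that uniform weight decay leaves an orthogonal symmetry in the LAE. Non-uniform decay [2] and nested dropout [4] break it. Bao et al. [2] also proposed a faster update that is not a gradient method, and analyzed it in continuous time once the principal subspace has been found. Recent work treats identifiability under other regularizers [5] and the high-dimensional dynamics of tied LAEs [6]. We know of no earlier global rate for $\mathcal L_\Lambda$.

Small initialization makes linear networks learn components one at a time [7, 8], and early training then resembles a power method [9]. The closest result to ours is by Jiang, Chen and Ding [10]. For unregularized matrix factorization, they show that an initialization of size $\delta^{O(1/\mathrm{gap})}$ brings the *product* of the factors within $\delta$ of each truncated SVD. We use this scaling, together with the sum and difference coordinates of Ye and Du [11]. Their losses are invariant under latent rotations, so individual units are not identified. The learning rate in [10] also shrinks with the gap. Our analysis controls the latent rotation, and does so at a learning rate of order $1/s_1$.

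Following a power iteration through its triangular factors is a classical idea, due to Rutishauser and Bauer (see [12]). We carry these factors through the nonlinear phase of training.

## 4 Fast symmetry breaking from small initialization

### 4.1 Global convergence

**Theorem 1 (Global rate).** *There is an absolute constant $C$ with the following property. For $\delta,p\in(0,1)$, set*
$$N=\frac{m\,s_1^2}{\delta\,p\,\gamma\,\lambda_1g_k},\qquad\varepsilon=N^{-C/\gamma},$$
*and draw all initial weights independently from $\mathcal N(0,\varepsilon^2)$. With probability at least $1-p$, the iteration (2) converges to one of the minima (1), and it is within $\delta$ of that minimum for all*
$$t\ \ge\ \frac{2C\log N}{\eta\,\gamma\,g_k}.$$
*The error bound also holds for gradient flow, with $\eta t$ read as time. It persists if step $t$ uses an arbitrary symmetric matrix $\Sigma_t$ in place of $\Sigma$, provided $\|\Sigma_t-\Sigma\|\le s_1N^{-C}$.*

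The tolerated covariance error is inverse polynomial, even though $\varepsilon$ is exponentially small in $1/\gamma$. Appendices B.1 and B.2 contain the full proof.

*Proof (Sketch).* Stack the weights and factor them as $L\operatorname{diag}(w)U$, with unit triangular $L$ and $U$. The $i$-th column of $L$ and the $i$-th row of $U$ approach coordinate vectors while $w_i$ is still negligible. Afterwards their errors decouple, to first order, into blocks of size at most four. Each block amplifies errors by at most a factor of $4$ over the whole trajectory, so no loss accumulates across transitions. ∎

### 4.2 Scaling with the latent dimension

Call the spectrum *$c$-regular* if $s_i-s_{i+1}\ge cs_i/k$ for all $i\le k$ and $\sum_{i\le k}s_i\le ks_k/c$. Power laws $s_i=i^{-\alpha}$ with $0<\alpha<1$ are examples, with $c$ depending only on $\alpha$.

**Corollary 1.** *For a $c$-regular spectrum, take $\eta=1/(4s_1)$ and*
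$$\lambda_i=\frac{s_k}{2}\cdot\frac{s_k+\sum_{l<i}s_l}{\sum_{l\le k}s_l}.$$
*Then the number of steps in Theorem 1 is $O_c\big(k\frac{s_1}{s_k}\log\frac m{\delta p}\big)$.*

*Proof.* We have $g_k=s_k/2$, $\gamma\ge c/(2k)$, $\lambda_1\ge cs_k/(2k)$ and $s_1/s_k\le k/c$. ∎

## 5 Limits on the speed of symmetry breaking

In this section $k\ge2$ and the covariance is exact.

### 5.1 Slow convergence at a fixed scale

**Theorem 2 (Fixed scale).** *For every $\Lambda$, the Hessian of $\mathcal L_\Lambda$ at its minima has condition number at least $(k-1)^2s_1/(2s_k)$. For Lebesgue-almost every initialization,*
$$\liminf_{t\to\infty}\operatorname{dist}_t^{1/t}\ \ge\ 1-\frac{2\eta s_k}{(k-1)^2}.$$

A fixed scale therefore needs $\Omega(k^2\frac{s_1}{s_k}\log\frac1\delta)$ steps as $\delta\to0$. The proof, in Appendix B.3, starts from the rotation curvature computed in [2]. On regular spectra, the condition number bound in [2] is of order at most $k^2$, so Theorem 2 gains a factor of order $s_1/s_k$.

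### 5.2 Optimality over all scales

**Theorem 3 (All scales).** *Let $\theta=\max_{i<k}d_{i+1}/d_i$, so that $\theta\ge1-\eta s_k/(k-1)$. Let $\mathbb P_\varepsilon$ denote initialization with independent $\mathcal N(0,\varepsilon^2)$ weights. For every $\theta'\in(0,\theta)$,*
$$\lim_{t\to\infty}\ \sup_{0<\varepsilon\le1}\mathbb P_\varepsilon\big(\operatorname{dist}_t\le\theta'^{\,t}\big)=0 .$$

Thus, for any penalties, $\Omega(k\frac{s_1}{s_k}\log\frac1\delta)$ steps are necessary as $\delta\to0$, even when $\varepsilon$ is tuned to $\delta$. This matches Corollary 1. Appendix B.4 contains the full proof.

*Proof (Sketch).* An invariant cone shows that an infinitesimal rotation decays no faster than $\theta^t$. Our trajectory bounds hold for complex initial weights, so the Remez inequality rules out cancellation by higher-order terms, except on a set of vanishing probability. ∎

## 6 Conclusion

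The curvature at the optimum can overstate the cost of learning a representation. For regularized LAEs with regular spectra, small initialization saves a factor of $k$, and no choice of scale saves more asymptotically.

The results assume exact arithmetic and a very small initialization. In discrete time they use the form (2) of weight decay, and do not cover gradient descent with one common, large learning rate. For rapidly decaying spectra, our upper and lower bounds do not match.

## Appendix A. Linearization along aligned trajectories

Rotating the input and rescaling $\Sigma,\Lambda,\eta$, we assume $\Sigma=\operatorname{diag}(s_i)$, $s_1=1$ and $\eta\le\frac14$. Set
$$A=W_1^\top,\qquad B=W_2,\qquad\Pi=BA^\top,\qquad R=(I-\Pi)\Sigma.$$
Then $\nabla_A\mathcal L=-2R^\top B$ and $\nabla_B\mathcal L=-2RA$. A superscript $+$ denotes the next iterate.

### A.1 The global minima

We follow [2, 3]. The objective is coercive. At a stationary point, $R^\top B=A\Lambda$ and $RA=B\Lambda$. Hence
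$$R=(I-\Pi)\Sigma(I-\Pi)^\top+B\Lambda B^\top\succeq0,$$
and $R(A-B)=-(A-B)\Lambda$ forces $A=B$. The columns $A_i$ are orthogonal because $RA_i=\lambda_iA_i$. Consequently $(1-|A_i|^2)\Sigma A_i=\lambda_iA_i$.

Each nonzero column is thus an eigenvector with some eigenvalue $t_i>\lambda_i$. The loss is $\operatorname{tr}\Sigma-\sum(t_i-\lambda_i)^2/t_i$, summed over nonzero columns. Each summand is positive and increases with $t_i$, so a minimum uses all of $s_1,\dots,s_k$. The rearrangement inequality, applied to $\sum\lambda_i^2/t_i$, gives $t_i=s_i$. This proves (1).

### A.2 Aligned trajectories

Let $R_s,R_a$ be the symmetric and antisymmetric parts of $R$. The update (2) reads
$$Z^+=(I+\eta M)ZD,\qquad Z=\frac12\begin{bmatrix}A+B\\A-B\end{bmatrix},\qquad M=\begin{bmatrix}R_s&R_a\\-R_a&-R_s\end{bmatrix}.\tag{3}$$
Label the rows $1,\dots,m,\bar1,\dots,\bar m$. Let $E$ consist of the first $k$ columns of $I_{2m}$, and put $Z^*=E\operatorname{diag}(\sqrt{\nu_i})$. Changes of column signs commute with (3) and carry $Z^*$ to the other minima.

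The matrices $E\operatorname{diag}(v)$ form an invariant set, on which
$$v_i^+=\varphi_i(v_i):=d_i(1+\eta r_i)v_i,\qquad r_i=s_i(1-v_i^2).$$
Put $h_i=s_iv_i(\sqrt{\nu_i}-v_i)$. For $j>k$, put $v_j=h_j=0$ and $r_j=s_j$.

**Lemma 1.** *Suppose $0<v_i(0)\le\sqrt{\nu_i}$ for all $i\le k$. Then $v_i(t)\le\sqrt{\nu_i}$, so $r_i\ge\lambda_i$. Moreover:*

(a) $v_i(t)\le v_i(0)e^{\eta g_it}$ *and* $\sqrt{\nu_i}-v_i(t)\le e^{-0.8\eta g_it}/v_i(0)$;

(b) $v_j(t)/v_i(t)\le\max\{1,v_j(0)/v_i(0)\}$ *for* $j>i$;

(c) $\eta\sum_th_i(t)\le5/4$.

*Proof.* The map $\varphi_i$ increases on $[0,1]$ and fixes $\sqrt{\nu_i}$, which gives the first claim.

For (a), let $u=v_i/\sqrt{\nu_i}$ and $q=\eta d_ig_i$. Then $u^+=u(1+q(1-u^2))$, which gives the growth bound. For $u<1$,
$$\frac{1/u^+-1}{1/u-1}=\frac{1-qu(1+u)}{1+q(1-u^2)}\le\frac1{1+q}=1-\frac{\eta g_i}{1+\eta s_i}\le e^{-0.8\eta g_i}.$$

For $0<c\le1$ and $v\in[0,1]$ we have $\varphi_i(cv)\ge c\varphi_i(v)\ge c\varphi_j(v)$. So the inequality $v_i\ge cv_j$ persists, proving (b).

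Finally, $v_i^+-v_i=\eta d_i(\sqrt{\nu_i}+v_i)h_i\ge0.8\eta\sqrt{\nu_i}\,h_i$. Summing proves (c). ∎

### A.3 Error blocks

For $i\le k$ and $i<j\le m$, define $a=(v_i,v_i,v_j,-v_j)^\top$ and $b=(v_i,-v_i,v_j,v_j)^\top$. Since $R_{ij}=-s_j\Pi_{ij}$ and $R_{ji}=-s_i\Pi_{ji}$,
$$(v_iM_{ji},\,v_iM_{\bar ji},\,v_jM_{ij},\,v_jM_{\bar ij})^\top=-\tfrac12(s_j\Pi_{ij}\,a+s_i\Pi_{ji}\,b).\tag{4}$$
Perturb $E\operatorname{diag}(v)$ and write $x=(Z_{ji},Z_{\bar ji},Z_{ij},Z_{\bar ij})^\top$. To first order, $\Pi_{ij}=a^\top x$ and $\Pi_{ji}=b^\top x$. The linearization of (3) is therefore
$$x^+=\operatorname{diag}(d_i,d_i,d_j,d_j)(I-\eta S)x,\tag{5}$$
where
$$S=-\operatorname{diag}(r_j,-r_j,r_i,-r_i)+\tfrac12(s_jaa^\top+s_ibb^\top).$$
For $j>k$, we keep only the first two coordinates, here and below. In four coordinates $a\perp b$ and $|a|^2=|b|^2\le4$, so $\|S\|\le3$.

**Lemma 2.** *Let $\beta=\lambda_j-\lambda_i$ and $Q=S+r_iI+\beta\operatorname{diag}(0,0,1,1)$. If $0\le v_l\le\sqrt{\nu_l}$ for all $l\le k$, then $Q\succeq-h_jI$. At $Z^*$, we have $Q\succeq\mu I$ with $\mu=\gamma^2g_k^2\lambda_1/2$.*

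*Proof.* Using $s_i\ge s_j$ and $r_i\ge\lambda_1$,
$$x^\top Qx\ge\lambda_1(x_2^2+x_4^2)+(r_i-r_j)x_1^2+\beta x_3^2+s_j(v_ix_1+v_jx_3)^2 .$$
Let $\chi=(s_i-s_j)\lambda_i/s_i\ge\gamma g_k\lambda_1$. Then
$$r_i-r_j+s_jv_i^2=(s_i-s_j)(1-v_i^2)+s_jv_j^2\ge\chi+s_jv_j^2 .$$
This settles the case $j>k$. For $j\le k$, it shows that $x^\top Qx+h_j|x|^2$ is at least $\lambda_1(x_2^2+x_4^2)$ plus
$$\chi x_1^2+\beta x_3^2+s_jv_j\big[\sqrt{\nu_j}(x_1^2+x_3^2)-2\sqrt{\nu_i}\,|x_1x_3|\big].$$
The last expression is affine in $v_j$ and nonnegative at $v_j=0$. At $v_j=\sqrt{\nu_j}$ it is a quadratic form in $(|x_1|,|x_3|)$ with diagonal entries $\chi+g_j$ and $\beta+g_j$. Its squared off-diagonal entry is
$$s_j^2\nu_i\nu_j=g_j(g_j+\beta+\chi).$$
Its determinant is thus $\chi\beta$, and its trace is $s_j\nu_i+g_j\le2$. Its least eigenvalue is at least $\chi\beta/2\ge\mu$. Both claims follow. ∎

**Lemma 3 (Bounded amplification).** *Along a trajectory of Lemma 1, let*
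$$\Phi_t=\frac{\Theta(I-\eta S)}{1+\eta r_i},\qquad\Theta=\operatorname{diag}(1,1,d_j/d_i,d_j/d_i).$$
*Then $\|\Phi_t\Phi_{t-1}\cdots\Phi_{t'}\|\le4$ for all $t\ge t'$.*

*Proof.* Since $r_i\ge\lambda_i$, we have $(1+\eta r_i)d_i/d_j\ge1+\eta r_i+\eta\beta$. Lemma 2 then gives
$$0\preceq I-\eta S\preceq(1+\eta h_j)(1+\eta r_i)\Theta^{-1}.$$
Hence the symmetric matrix $\Theta^{-1/2}\Phi_t\Theta^{1/2}$ has norm at most $1+\eta h_j$. By Lemma 1(c), the product has norm at most $\sqrt{5/4}\,e^{5/4}<4$. ∎

**The Hessian.** Let $\mathcal H$ be the derivative of $Z\mapsto Z\Lambda-MZ$ at $Z^*$. It represents $\frac12\nabla^2\mathcal L_\Lambda$ in orthonormal coordinates. Its blocks are the matrices $Q$, together with the scalars $2g_i$ and $2\lambda_i$ for the entries $Z_{ii}$ and $Z_{\bar ii}$. Thus $\mathcal H\succeq\mu I$.

The Jacobian of (3) at $Z^*$ is $\mathcal J(Z)=Z-\eta\mathcal H(Z)D$. It is self-adjoint for the norm $\|Z\|_D=\|ZD^{-1/2}\|_F$. Using (5) and $\|S\|\le3$ for positivity, we obtain
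$$\operatorname{spec}\mathcal J\subset(0,\,1-0.8\eta\mu].\tag{6}$$

## Appendix B. Deferred proofs

### B.1 Tracking an aligned trajectory

The subscript "top" denotes the leading $k\times k$ block. If the leading principal minors of $Z_{\rm top}$ are nonzero, then $Z=L\operatorname{diag}(w)U$ uniquely, with $L$ unit lower trapezoidal and $U$ unit upper triangular. With the Schur complement $Z^{(i)}=Z-Z_{\cdot,<i}(Z_{<i,<i})^{-1}Z_{<i,\cdot}$, the factors are
$$w_i^{-1}=\big((Z_{\le i,\le i})^{-1}\big)_{ii},\qquad L_{\cdot i}=Z^{(i)}_{\cdot i}/w_i,\qquad U_{i\cdot}=Z^{(i)}_{i\cdot}/w_i.\tag{7}$$
We allow complex entries, extending (3) as a polynomial map. This is needed only for Theorem 3.

**Proposition 1.** *There is an absolute constant $C_0$ such that the following holds. Let $0<\varepsilon<1$, let $\|\Sigma_t-\Sigma\|\le\zeta$ for all $t$, and put $\xi=\varepsilon^{\gamma/3}+\zeta$. Suppose*
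$$K\ge\max\{m,\gamma^{-1},\lambda_1^{-1},g_k^{-1},\log(1/\varepsilon)\},\qquad\xi\le K^{-C_0}.$$
*Suppose the factors of $Z_0$ satisfy $\|L_0\|,\|L_{0,\rm top}^{-1}\|,\|U_0\|\le K$ and $w_i(0)\in[\varepsilon/K,K\varepsilon]$. Let $v(0)=w(0)$ and $T=\lceil2\log(1/\varepsilon)/(\eta g_k)\rceil$. Then*
$$\|Z_t-E\operatorname{diag}v(t)\|_F\le K^{C_0}\xi\quad(t\ge0),\qquad\|Z_t-Z^*\|_F\le K^{C_0}\xi\quad(t\ge T).$$
*If $\zeta=0$, then $Z_t\to Z^*$.*

*Proof.* In this proof, $O(\cdot)$ hides a factor $K^c$, where $c$ is absolute and independent of $t$, $\eta$ and $C_0$. We choose $C_0$ last, so that every $O(\sqrt\xi)$ quantity is small. Note that $\eta T=O(1)$, and that Lemma 1 applies because $K\varepsilon\le\sqrt{\nu_k}$.

**Active indices.** Let $\tau_i=\lceil\log(1/\varepsilon)/(2\eta g_i)\rceil$, so that $\tau_1\le\dots\le\tau_k\le T$. Call the labels $i$ and $\bar i$ *active* at time $t$ if $i\le k$ and $t\ge\tau_i$. By Lemma 1(a), inactive indices have $v_i\le K\sqrt\varepsilon=O(\xi)$.

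With $J_0=I+\eta\operatorname{diag}(\Sigma,-\Sigma)$, define the *free factors*
$$L_t^\circ=J_0^tL_0J_{0,\rm top}^{-t},\qquad U_t^\circ=D^{-t}U_0D^t.$$
The entries of $L_t^\circ$, $(L_{t,\rm top}^\circ)^{-1}$ and $U_t^\circ$ do not increase in modulus. Consider an off-diagonal entry of $L^\circ_t$ or $U^\circ_t$ whose row or column is active. For some active $i$, its multiplier per step is at most one of
$$\frac{1+\eta s_{i+1}}{1+\eta s_i},\qquad\frac1{1+\eta s_i},\qquad\frac{d_{i+1}}{d_i}.$$
Each is at most $e^{-0.8\eta\gamma g_i}$. The entry therefore has modulus at most $K\varepsilon^{0.4\gamma}=O(\xi)$.

**Induction.** Put $\ell_i=w_i/v_i-1$ and
$$e_t=\|L_t-L_t^\circ\|+\|U_t-U_t^\circ\|+\max_i|\ell_i(t)|,\qquad e_0=0.$$
Assume that the factorization exists with $e\le\sqrt\xi$ at times $0,\dots,t$, where $t<T$. We show that it exists at time $t+1$ and that $e_{t+1}=O(\xi)$. For large $C_0$, this closes the induction.

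At all times up to $t$, the hypothesis and Lemma 1 give the following.

$(\star)$ The matrices $L,L_{\rm top}^{-1},U$ and the ratios $w_j/w_i$, $v_j/v_i$ for $j>i$ are $O(1)$. Off-diagonal entries of $L$ and $U$ with an active row or column are $O(\sqrt\xi)$. For inactive $j$, $w_j=O(\xi)$.

Steps 1–3 analyze one update at any such time.

**Step 1: expansion of $M$.** For active $i$ and $j>i$, let
$$x=x^{ij}=\big(L_{ji},\ L_{\bar ji},\ U_{ij},\ (v_j/v_i)L_{\bar ij}\big)^\top=O(\sqrt\xi).$$
Let $L^A$ and $L^B$ be the sum and the difference of the upper and lower halves of $L$. Then
$$\Pi=L^B\Gamma(L^A)^\top,\qquad\Gamma=\operatorname{diag}(w)UU^\top\operatorname{diag}(w).$$
By $(\star)$, entries of $\Gamma$ with an inactive index are $O(\xi)$. The others are $\Gamma_{ii}=w_i^2+O(\xi)$ and $\Gamma_{ij}=v_iv_jU_{ij}+O(\xi)$ for $i<j$. Discarding products of two $O(\sqrt\xi)$ terms gives
$$\Pi_{ii}=v_i^2(1+2\ell_i)+O(\xi),\quad\Pi_{ij}=v_ia^\top x+O(\xi),\quad\Pi_{ji}=v_ib^\top x+O(\xi).\tag{8}$$
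Entries of $\Pi$ with two inactive indices are $O(\xi)$.

Let $F=M-\operatorname{diag}(r,-r)$. Replacing $\Sigma$ by $\Sigma_t$ changes $M$ by $O(\xi)$. Hence:

- $F_{ii}=-F_{\bar i\bar i}=-2s_iv_i^2\ell_i+O(\xi)$ for $i\le k$, and $F_{i\bar i}=F_{\bar ii}=0$.
- Entries joining an active $i$ or $\bar i$ to $j$ or $\bar j$, with $j>i$, are $O(v_i|x^{ij}|+\xi)$.
- Entries joining two inactive labels are $O(\xi)$.

In particular, $F=O(\sqrt\xi)$.

**Step 2: refactorization.** Let $J=I+\eta\operatorname{diag}(r,-r)$ and $L'=JLJ_{\rm top}^{-1}$. The matrix $L'$ obeys the bounds for $L$ in $(\star)$, and
$$(I+\eta M)L=L'J_{\rm top}+\eta FL .$$
The leading blocks of $L'J_{\rm top}$ are triangular and have $O(1)$ inverses. By (7), the perturbed matrix therefore factors as $L^+G$, where
$$L^+=L'+\eta Y,\qquad G=J_{\rm top}+\eta H,\qquad Y,H=O(\sqrt\xi).$$
Here $Y$ is strictly lower trapezoidal and $H$ is upper triangular. Multiplying out,
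$$FL=YJ_{\rm top}+L'H+O(\xi).\tag{9}$$

Suppose row $\alpha$ or column $j$ is active. Then $(\star)$ allows us to replace $L'$ by $E$ in that entry:
$$(FL)_{\alpha j}=(1+\eta r_j)Y_{\alpha j}+(EH)_{\alpha j}+O(\xi).\tag{10}$$
The matrices $Y$ and $EH$ have disjoint supports, so (10) determines both. If $j$ is active, then $(FL)_{\alpha j}=F_{\alpha j}+O(\xi)$. If $j$ is inactive and $\alpha\in\{i,\bar i\}$ is active, Step 1 gives $(FL)_{\alpha j}=O(v_i\sqrt\xi+\xi)$. Thus, for active $i$, $\alpha\in\{i,\bar i\}$ and $i<j\le k$,
$$(v_j/v_i)(FL)_{\alpha j}=(v_j/v_i)F_{\alpha j}+O(\xi),\tag{11}$$
and both sides are $O(\xi)$ when $j$ is inactive.

Now restrict every matrix to its inactive rows and columns. There $FL=O(\xi)$, and active indices contribute $O(\xi)$ to the product $L'H$. So the restricted matrices satisfy $YJ_{\rm top}+L'H=O(\xi)$. Multiply the leading square part by the inverse of the corresponding block of $L'$, which is $O(1)$. The first term is then strictly lower triangular and the second is upper triangular. It follows that $H=O(\xi)$, and hence $Y=O(\xi)$, on all entries with inactive row and column.

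**Step 3: the recursions.** We have $\operatorname{diag}(w^+)U^+=G\operatorname{diag}(w)UD$. Therefore
$$w_i^+=d_iG_{ii}w_i,\qquad U_{ij}^+=\frac{d_j}{d_i}\Big[U_{ij}+\frac\eta{G_{ii}}\sum_{i<l\le j}H_{il}\frac{w_l}{w_i}U_{lj}\Big].$$
Since $H_{ii}=F_{ii}+O(\xi)$,
$$\ell_i^+=\Big(1-\frac{2\eta s_iv_i^2}{1+\eta r_i}\Big)\ell_i+O(\eta\xi).\tag{12}$$

If $i$ is inactive, the sum in $U_{ij}^+$ is $O(\xi)$. Suppose $i$ is active. Terms with inactive $l$ are $O(\xi)$ by (10) and (11). Terms with active $l<j$ are $O(\xi)$ by $(\star)$. The sum is thus $(v_j/v_i)F_{ij}+O(\xi)$.

Combine this with (10), (11) and the exact identity
$$\frac{v_j^+}{v_i^+}=\frac{v_j}{v_i}\cdot\frac{d_j(1+\eta r_j)}{d_i(1+\eta r_i)}.$$
The result is
$$(1+\eta r_i)\Theta^{-1}x^+=x+\eta\operatorname{diag}(r_j,-r_j,r_i,-r_i)x+\eta\Big(F_{ji},F_{\bar ji},\tfrac{v_j}{v_i}F_{ij},\tfrac{v_j}{v_i}F_{\bar ij}\Big)^\top+O(\eta\xi).$$
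Divide (4) by $v_i$ and substitute (8), noting that $a/v_i$ and $b/v_i$ are $O(1)$. We obtain
$$x^+=\Phi x+O(\eta\xi).\tag{13}$$

**Step 4: summing the errors.** While its row and column are both inactive, an entry of $L$ or $U$ follows its free recursion up to $O(\eta\xi)$ per step. This uses $r_j=s_j+O(\xi)$ for inactive $j$. The free multipliers lie in $[0,1]$ and $\eta T=O(1)$. So the entry stays within $O(\xi)$ of its free value, up to and including the time at which its row or column becomes active. From then on the free value of an off-diagonal entry is $O(\xi)$, so it suffices to bound the entry itself.

In particular $x^{ij}(\tau_i)=O(\xi)$. By (13) and Lemma 3, $x^{ij}=O(\xi)$ from time $\tau_i$ through time $t+1$. By (12), $\ell_i=O(\xi)$ through time $t+1$. Step 1 now improves to $F=O(\xi)$ through time $t$.

The only remaining entries are $L_{\bar ij}$ with $i$ active and $j\ge i$. By (10),
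$$L_{\bar ij}^+=\frac{1-\eta r_i}{1+\eta r_j}L_{\bar ij}+O(\eta\xi),$$
so these are $O(\xi)$ as well. Hence $e_{t+1}=O(\xi)$, and the induction is complete.

**Step 5: later times.** Writing $Z=\sum_lw_lL_{\cdot l}U_{l\cdot}$, we obtain $Z_t=E\operatorname{diag}v(t)+O(\xi)$ for $t\le T$. For $t\ge T$, Lemma 1(a) gives $\sqrt{\nu_i}-v_i(t)\le K\varepsilon^{0.6}=O(\xi)$. Thus $z_t=\|Z_t-Z^*\|_D$ satisfies $z_T=O(\xi)$. By (6), as long as $z_t\le1$,
$$z_{t+1}\le(1-0.8\eta\mu)z_t+O(\eta z_t^2+\eta\zeta).$$
Since $\mu\ge K^{-5}/2$, the right side is at most $(1-0.4\eta\mu)z_t+O(\eta\zeta)$ whenever $z_t\le\sqrt\xi$. By induction $z_t=O(\xi)$ for all $t\ge T$, and $z_t\to0$ if $\zeta=0$. ∎

### B.2 Proof of Theorem 1

The entries of $Z_0$ are independent $\mathcal N(0,\varepsilon^2/2)$. By Markov's inequality, $\|Z_0\|_F^2\le2mk\varepsilon^2/p$ with probability at least $1-p/2$.

For a square standard Gaussian matrix, the norm of a row of the inverse is the reciprocal of the distance from one column to the span of the others. It is therefore distributed as $1/|\mathcal N(0,1)|$. The inverses of the leading blocks of $Z_{0,\rm top}$ have at most $k^2$ rows in total. With probability at least $1-p/2$, all these rows have norm at most $2\sqrt2\,k^2/(p\varepsilon)$.

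Work on the intersection of the two events, and change column signs so that $w_i(0)>0$. By (7) and $L_{\rm top}^{-1}=\operatorname{diag}(w)UZ_{\rm top}^{-1}$, the initial factors satisfy the bounds of Proposition 1 for any $K\ge N^c$, where $c\ge2$ is absolute.

Take $K=CN^c$, which is at least $\log(1/\varepsilon)=C\gamma^{-1}\log N$. We have $\xi\le2N^{-C/3}$ and $N\ge\max\{2,1/\delta\}$. So $K^{C_0}\xi\le\delta/2$ for a large absolute constant $C$. Distances in $(W_1,W_2)$ are $\sqrt2$ times distances in $Z$, and Proposition 1 gives the claims for (2).

Neither the event nor the constants depend on $\eta$. As $\eta\to0$, the iterates converge to gradient flow on bounded time intervals, which gives the claim for the flow. ∎

### B.3 Proof of Theorem 2

**Conditioning.** For $j=i+1$, the rotation vector $o=(v_j,0,-v_i,0)^\top$ is orthogonal to $a$ and $b$. Its Rayleigh quotient for $\mathcal H$ is
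$$\mu_i=\frac{(\lambda_j-\lambda_i)(\nu_i-\nu_j)}{\nu_i+\nu_j},$$
as computed in [2]. Let $\pi_i=1-\lambda_i/s_k\in(0,\nu_i]$. Since
$$(\sqrt{\pi_i}+\sqrt{\pi_j})(\sqrt{\nu_i}+\sqrt{\nu_j})\le2(\nu_i+\nu_j),$$
we have $\mu_i\le2s_k(\sqrt{\pi_i}-\sqrt{\pi_j})(\sqrt{\nu_i}-\sqrt{\nu_j})$. Cauchy–Schwarz and telescoping give $\sum_{i<k}\sqrt{\mu_i}\le\sqrt{2s_k}$. Hence $\min_i\mu_i\le2s_k/(k-1)^2$.

In the block $(1,k+1)$, the vector $(1,-1)$ has Rayleigh quotient $\lambda_1+s_1\nu_1=s_1$. This proves the condition number bound.

Let $\rho$ be the largest eigenvalue of $\mathcal J$. Testing with $o$ in the norm $\|\cdot\|_D$ gives
$$1-\rho\le\frac{\eta(\lambda_j-\lambda_i)(\nu_i-\nu_j)}{\nu_j/d_i+\nu_i/d_j}\le\min\{\eta\mu_i,\ 1-d_j/d_i\}.$$
So $\rho\ge\max\{1-2\eta s_k/(k-1)^2,\ \theta\}$. It remains to show that
$$\liminf_t\operatorname{dist}_t^{1/t}\ge\rho\quad\text{for almost every initialization}.\tag{14}$$

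**Almost every orbit is slow.** Let $\rho'<\rho$ be the norm of $\mathcal J$ on the orthogonal complement of its top eigenspace. Take a small ball around $Z^*$ on which (3) is a contraction. Split the difference of two orbits in this ball as $y+y'$, with $y$ in the top eigenspace and $y'$ in its complement.

The difference evolves under $\mathcal J$ plus a perturbation that tends to zero and, for a small enough ball, has norm at most $(\rho-\rho')/4$. The cone $\{\|y'\|_D\le\|y\|_D,\ y\ne0\}$ is therefore forward invariant. If the difference enters the cone, the $t$-th root of its norm tends to $\rho$. Otherwise the upper limit is at most $\rho'$.

Comparing with the constant orbit $Z^*$, every point of the ball converges either at rate $\rho$ or at rate at most $\rho'$. Two points of the second kind cannot differ by a nonzero top eigenvector. By Fubini's theorem they form a null set.

The map (3) is polynomial and has an invertible Jacobian at $0$, so preimages of null sets are null. This proves (14) for orbits that enter such a ball around some minimum. All other orbits stay a positive distance from the minima. ∎

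### B.4 Proof of Theorem 3

It suffices to show that the probability tends to zero along every sequence $t\to\infty$ with scales $\varepsilon_t\to\varepsilon_*\in[0,1]$. If $\varepsilon_*>0$, the initial laws converge in total variation, and the claim follows from (14) and $\rho\ge\theta$. Assume therefore that $\varepsilon_t\to0$. Fix $j=i+1$ with $d_j/d_i=\theta$.

**A one-parameter family.** After changing column signs, write $Z_0=L_0\operatorname{diag}(\varepsilon_t\omega)U_0$ with $\omega_l>0$. Let $y$ list the free entries of $L_0$ and $U_0$. The law of $(\omega,y)$ does not depend on $t$ and has a positive density.

For $z\in\mathbb C$, let $Z_t(z)$ be the $t$-th iterate started from $(\omega,zy)$. Then $Z_t(0)=E\operatorname{diag}v(t)$. Define
$$f_t(z)=Z_t(z)_{ij},\qquad\mathcal S_t=\{z\in[0,1]:\operatorname{dist}_t\le\theta'^{\,t}\text{ for the run with parameter }z\}.$$
The entry $(i,j)$ vanishes at every minimum, so $|f_t|\le\theta'^{\,t}$ on $\mathcal S_t$.

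We will show that the Lebesgue measure $|\mathcal S_t|$ tends to zero in probability. The event in the theorem then has vanishing probability under the law of $(\omega,zy)$, with $z$ independent and uniform on $[0,1]$. The law of $(\omega,y)$ is absolutely continuous with respect to that law, so the theorem will follow.

**The derivative.** In the orthogonal coordinates $x_1\pm x_2$ and $-x_3\pm x_4$, all off-diagonal entries of $S$ are nonpositive. As $\|S\|\le3$, the map (5) preserves the cone
$$\mathcal C=\{x_1\ge|x_2|,\ -x_3\ge|x_4|\}.$$
It sends $o=(v_j,0,-v_i,0)^\top$ to
$$(\theta^{-1}v_j^+,\,0,\,-\theta v_i^+,\,0)^\top\in\theta o^++\mathcal C .$$
After $t$ steps, the image of $o(0)$ thus has third coordinate of modulus at least $\theta^tv_i(t)$.

Now $f_t'(0)$ is a linear form in $y$, and $o(0)$ corresponds to the choice $(L_0)_{ji}=\omega_j/\omega_i$, $(U_0)_{ij}=-1$. The form therefore has norm at least $c(\omega)\theta^tv_i(t)$, with $c(\omega)>0$. Given $\omega$, the vector $y$ has a density. So, with probability tending to one,
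$$|f_t'(0)|\ge\theta^tv_i(t)/t.\tag{15}$$

**Higher-order terms.** Fix $(\omega,y)$ and a radius $\varrho\ge2$. For large $t$, Proposition 1 applies to all $|z|\le\varrho$ with $K=\log(1/\varepsilon_t)$. It gives
$$\sup_{|z|\le\varrho}\|Z_t(z)-E\operatorname{diag}v(t)\|_F\to0 .$$
So for large $t$ we have $|f_t|\le1$ on this disc, and $\mathcal S_t$ is empty unless $v_i(t)\ge\sqrt{\nu_i}/2$.

Let $P$ be the Taylor polynomial of $f_t$ of degree $q=\lceil t\log(1/\theta')/\log\varrho\rceil$. Cauchy's estimates give $|f_t-P|\le\varrho^{-q}\le\theta'^{\,t}$ on $[0,1]$. For a real polynomial of degree at most $q$ and a set $\mathcal S\subset[0,1]$ of positive measure, the Markov and Remez inequalities [13] state that
$$|P'(0)|\le2q^2\max_{[0,1]}|P|\le2q^2\,(4/|\mathcal S|)^q\sup_{\mathcal S}|P| .$$
Whenever (15) holds and $|\mathcal S_t|>0$, we conclude that
$$\frac{\sqrt{\nu_i}\,\theta^t}{2t}\le4q^2\,(4/|\mathcal S_t|)^q\,\theta'^{\,t}.$$
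Taking $q$-th roots,
$$|\mathcal S_t|\le(4+o(1))\,(\theta'/\theta)^{\log\varrho/\log(1/\theta')}.$$
Since $\varrho$ is arbitrary, $|\mathcal S_t|\to0$ in probability. ∎
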